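# TWO GAUSSIAN CUTTING ALGORITHMS FOR BILEVEL SPLIT PROBLEMS, WITH MATCHING RESIDUAL BOUNDS IN TERMS OF ENTROPY NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the oracle complexity of two split problems depends on their linear operator $A$. The answer is given by the entropy numbers $e_t(A)$. Our first algorithm treats the bilevel split variational inequality with completely continuous pseudomonotone mappings and with demiclosed quasi-nonexpansive fixed-point constraints in both spaces. It converges strongly, and its linesearch residual in the target space is $O(e_{n/4}(A)/\sqrt n)$ after $O(n)$ applications of $A$, $A^*$ and linesearches in that space. Our second algorithm reaches the residual $O(e_{n/8}(A)/n)$ for the split feasibility problem after $O(n)$ projections and applications of $A$, $A^*$. For every fixed $A$ with an infinite-dimensional target space, both bounds are optimal among deterministic methods on these two problem classes, up to absolute constants in the bound and in the index. The algorithms take as input a bound on the norm of the solution and the relevant entropy number. Only oracle calls are counted.

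**Keywords.** Bilevel split variational inequality problem; Split feasibility problem; Entropy numbers; Oracle complexity; Strong convergence

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, with metric projection $P_C$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. A mapping $F:C\to\mathcal H$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. It is *completely continuous* if $x^k\rightharpoonup x$ implies $Fx^k\to Fx$. We put
$$\mathrm{Sol}(C,F)=\{x\in C:\langle Fx,y-x\rangle\ge0\ \ \forall y\in C\}.$$
A mapping $T:C\to C$ is *quasi-nonexpansive* if $\mathrm{Fix}(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in\mathrm{Fix}(T)$. We call $I-T$ *demiclosed at zero* if $x^k\rightharpoonup x$ and $x^k-Tx^k\to0$ imply $Tx=x$.

Now let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty, closed and convex, and let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator. The split variational inequality problem of Censor, Gibali and Reich [7] asks for $x\in\mathrm{Sol}(C,F)$ with $Ax\in\mathrm{Sol}(Q,G)$. For $F=G=0$ it becomes the split feasibility problem (SFP) of Censor and Elfving [6]. The standard method for the SFP is the CQ algorithm [4], which uses $P_C$, $P_Q$, $A$ and $A^*$ once per iteration.

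Anh [1] added an upper-level variational inequality. Ceng [5] added a fixed-point constraint and proved the strong convergence of two inertial linesearch methods, for completely continuous $F$ and $G$ that need not be Lipschitzian. We allow a fixed-point constraint in each space:
$$S_1=\mathrm{Sol}(C,F)\cap\mathrm{Fix}(T),\qquad S_2=\mathrm{Sol}(Q,G)\cap\mathrm{Fix}(U),\qquad \Omega=\{x\in S_1:Ax\in S_2\}.$$
For a strongly monotone Lipschitzian mapping $\Phi$, the problem is to
$$\text{find } x^*\in\Omega \text{ such that } \langle\Phi x^*,p-x^*\rangle\ge0\quad\forall p\in\Omega.\tag{1.1}$$
The problem solved in [5] is the case $U=I$, with the mapping $\mu\Phi-f$ of that paper in the role of $\Phi$.

The theorems of [5] do not say how much work a given accuracy requires. If the SFP has a solution of norm at most $R$, primal-dual methods reach the residual $O(\|A\|R/n)$ in $n$ iterations [8]. Rates of this kind cannot be improved over all operators of a given norm [17, 20]. In an inverse problem, however, $A$ is one fixed operator, and it is usually compact.

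Faster rates are known in several special situations. Conjugate gradients profit from decaying singular values when the problem is a linear equation [9]. Cutting-plane methods need $O(d\log(1/\varepsilon))$ steps in dimension $d$ [14, 19], and they have been combined with subgradient steps [22]. Karmarkar, O'Carroll and Sidford [12] save matrix-vector products in bilinear games by learning a low-rank model of the matrix, with the work on the model not counted. Convex problems with mismatched geometries are studied in [15]. To our knowledge, these works do not identify the best rate for a given $A$ when access to the constraints is counted as well.

We identify it in terms of the entropy numbers $e_t(A)$ defined in (2.1). They satisfy $e_t(A)\le\|A\|$, and they tend to zero exactly when $A$ is compact. Under the conditions of Section 3, and given $R\ge\|x^*\|$ and the relevant entropy number, we prove the following.

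- For (1.1), Algorithm 3.1 converges strongly. Its linesearch residual in $\mathcal H_2$ is at most $24R\,e_{n/4}(A)/\sqrt n$ after $O(n)$ applications of $A$, $A^*$ and linesearches in $\mathcal H_2$. Its residual in $\mathcal H_1$ is at most any prescribed $\alpha$, at the cost of $O(n+R^2/\alpha^2)$ linesearches in $\mathcal H_1$.
- For the SFP, Algorithm 3.2 finds $x\in C$ with $\mathrm{dist}(Ax,Q)\le144R\,e_{n/8}(A)/n$, at the oracle cost of $O(n)$ CQ iterations. At the price of a factor that grows arbitrarily slowly, it also converges strongly to $x^*$.
- For every individual $A$ with $\dim\mathcal H_2=\infty$, no deterministic method improves either rate, apart from absolute constants in the bound and in the index. This holds even if the method knows $A$ completely. The lower bound for (1.1) uses the constraint $U$, and we do not claim optimality for the subclass $U=I$.

For example, if the singular values decay like $k^{-p}$, the SFP needs of the order of $\varepsilon^{-1/(p+1)}$ iterations. If they decay geometrically, it needs of the order of $\log^2(1/\varepsilon)$.

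Both algorithms cut through the centroid of a Gaussian measure. This combines the center of gravity method [14] with a log-concave prior, an idea used in learning theory [10]. We also borrow accuracy certificates from [18], separating half-spaces from [24], and the monotone-plus-skew formulation from [3]. The metric update in Algorithm 3.1 is in the spirit of [12], and the link between Gaussian small balls and entropy goes back to [13]. The algorithms store $O(n)$ vectors and compute exact centroids in dimension at most $n$. We make no claim about arithmetic cost.

Section 2 collects the tools. Section 3 contains the two algorithms and the lower bounds.

## 2. PRELIMINARIES

The singular values of a bounded operator $K$ between Hilbert spaces are
$$\sigma_k(K)=\inf_{\operatorname{rank}L<k}\|K-L\|=\sup_{\dim X=k}\ \min_{x\in X,\ \|x\|=1}\|Kx\|,$$
where an empty supremum is $0$. They satisfy $\sigma_k(K^*)=\sigma_k(K)$; see [21]. For $t>0$ put
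$$e_t(K)=\sup_{k\ge1}\big(2^{-t}\sigma_1(K)\cdots\sigma_k(K)\big)^{1/k}.\tag{2.1}$$
For compact $K$ and integer $t$, this is within a factor $6$ of the smallest radius of $2^t$ balls covering the image of the unit ball [11]. We use only the formula (2.1). For $\tau>0$ it gives
$$\tau\ge e_t(K)\iff\prod_{i=1}^k\max\{1,\sigma_i(K)/\tau\}\le2^t\quad\forall k\ge1.\tag{2.2}$$

**Example 2.1.** If $\sigma_k\asymp k^{-p}$ with $p>0$, then $e_t\asymp t^{-p}$ for $t\ge1$. If $\sigma_k=2^{-k}$, then $e_t\asymp2^{-\sqrt{2t}}$. An orthogonal projection of rank $d$ has $e_t=2^{-t/d}$. The identity of an infinite-dimensional space has $e_t=1$.

We need three known facts.

**Lemma 2.1.**

(i) [16] For a log-concave probability density on $\mathbb R^k$, every closed half-space containing the mean has probability at least $1/\mathrm e$.

(ii) [2] Let the uniform distribution on a convex body $Z\subset\mathbb R^k$ have mean $c$ and covariance $\Sigma$. If $\|\xi\|\le t$, every closed half-space containing $c+\Sigma^{1/2}\xi$ contains at least the fraction $1/\mathrm e-t$ of the volume of $Z$.

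(iii) [23] If $X_1,\dots,X_n$ are centered and jointly Gaussian, then $\mathbb P(\max_i|X_i|\le t)\ge\prod_i\mathbb P(|X_i|\le t)$.

Since the Gaussian law maximizes entropy for a given covariance, in case (ii) we also have
$$\operatorname{vol}Z\le(2\pi\mathrm e)^{k/2}\sqrt{\det\Sigma}.\tag{2.3}$$

Next we turn a linesearch into a separation oracle. Let $F:C\to\mathcal H$ be pseudomonotone and completely continuous. Let $T:C\to C$ be quasi-nonexpansive with $I-T$ demiclosed at zero, and suppose that $S=\mathrm{Sol}(C,F)\cap\mathrm{Fix}(T)\neq\emptyset$. Given $a\in\mathcal H$, put $u=P_Ca$. Let $\lambda$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ such that
$$y=P_C(u-\lambda Fu)\quad\text{satisfies}\quad\lambda\|Fu-Fy\|\le\tfrac12\|u-y\|.$$
The *linesearch residual* at $a$ is
$$\rho(a)=\tfrac16\max\{\|a-u\|,\ \|u-y\|,\ \|u-Tu\|\}.\tag{2.4}$$

**Lemma 2.2.**

(i) The linesearch terminates.

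(ii) If $\rho(a)>0$, the computed vectors yield a unit vector $\nu(a)$ with $\langle\nu(a),a-p\rangle\ge\rho(a)$ for all $p\in S$.

(iii) If $a_j\rightharpoonup a$ and $\rho(a_j)\to0$, then $a\in S$.

*Proof.* We start with an observation. Suppose that $u_j\in C$, $u_j\rightharpoonup a$, $0<\lambda_j\le1$, $y_j=P_C(u_j-\lambda_jFu_j)$ and $\|u_j-y_j\|/\lambda_j\to0$. For $p\in C$ we have
$$\langle Fu_j,p-y_j\rangle\ge\lambda_j^{-1}\langle u_j-y_j,p-y_j\rangle.$$
Since $Fu_j\to Fa$ and $y_j\rightharpoonup a$, it follows that $a\in\mathrm{Sol}(C,F)$.

(i) If every trial failed, then $\|u-y\|/\lambda<2\|Fu-Fy\|\to0$ as $\lambda\to0$. By the observation, $u\in\mathrm{Sol}(C,F)$. But then $y=u$ and the first trial succeeds.

(ii) Let $p\in S$ and $d=u-y-\lambda(Fu-Fy)$. The projection inequality and $\langle Fy,y-p\rangle\ge0$ give $\langle d,y-p\rangle\ge0$. Hence $\langle d,u-p\rangle\ge\frac12\|u-y\|^2$, while $\|d\|\le\frac32\|u-y\|$. Moreover,
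$$\langle u-Tu,u-p\rangle\ge\tfrac12\|u-Tu\|^2,\qquad\langle a-u,a-p\rangle\ge\|a-u\|^2.$$
If $\|a-u\|\ge\rho(a)$, normalize $a-u$. Otherwise normalize $d$ or $u-Tu$, according to which term attains the maximum in (2.4). Then $\langle\nu,u-p\rangle\ge2\rho(a)$, and so $\langle\nu,a-p\rangle\ge\rho(a)$.

(iii) We have $u_j\rightharpoonup a$ and $u_j-Tu_j\to0$, so $Ta=a$. If $\lambda_j\not\to0$, the observation applies along a subsequence. If $\lambda_j\to0$, the rejected points $y_j'=P_C(u_j-2\lambda_jFu_j)$ satisfy $y_j'-u_j\to0$. Thus $\|u_j-y'_j\|/(2\lambda_j)<2\|Fu_j-Fy_j'\|\to0$, and the observation applies again. $\square$

Let $\Pi\subset\mathcal H$ be a finite intersection of closed half-spaces with nonempty interior, and let $V$ be a finite-dimensional subspace containing their normals. The *Gaussian centroid* $c_s(\Pi)$ is the mean of the law $N(0,s^2I_V)$ conditioned on $\Pi\cap V$. It does not depend on $V$, and $c_s(\mathcal H)=0$.

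Both algorithms rest on the next lemma. The operator $K$ enters only through the form of the normals.

**Lemma 2.3.** *Let $K$ be a bounded operator with values in $\mathcal H$. Let $n\ge1$, $R>0$, $\delta=4R/\sqrt n$, and let $\tau>0$ satisfy $\tau\ge e_{n/4}(K)$. Put $\Pi_1=\mathcal H$ and, for $k=1,\dots,n$,*
$$v^k=c_{\delta/2}(\Pi_k),\qquad\Pi_{k+1}=\{p\in\Pi_k:\langle h^k,p-v^k\rangle\le0\},\tag{2.5}$$
*where*
$$0\ne h^k=a^k+\tau^{-1}Kb^k,\qquad\|a^k\|+\|b^k\|\le1.\tag{2.6}$$
*Then $\|v^k\|\le3R$. Moreover, if $\lambda$ minimizes $\sum_k\lambda_k\langle h^k,v^k\rangle+R\|\sum_k\lambda_kh^k\|$ over the unit simplex, then*
$$\sum_{k=1}^n\lambda_k\langle h^k,v^k-p\rangle\le\delta\qquad\text{whenever }\|p\|\le R.\tag{2.7}$$

We call such a $\lambda$ a *certificate of radius $R$*.

*Proof.* Put $s=\delta/2$, $V=\operatorname{span}\{h^1,\dots,h^n\}$ and $\gamma=N(0,s^2I_V)$. We intersect all sets with $V$. Applying Lemma 2.1(i) to both sides of each cut gives
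$$\mathrm e^{-k}\le\gamma(\Pi_{k+1})\le(1-1/\mathrm e)^k.\tag{2.8}$$
In particular, all centroids exist. By Jensen's inequality,
$$\mathrm e^{\|v^k\|^2/s^2}\le\gamma(\Pi_k)^{-1}\int\mathrm e^{\langle v^k,\xi\rangle/s^2}\,d\gamma(\xi)\le\mathrm e^{\,n+\|v^k\|^2/(2s^2)}.$$
Hence $\|v^k\|^2\le2ns^2=8R^2$.

Suppose that some $p$ with $\|p\|\le R$ satisfies $\langle h^k,v^k-p\rangle\ge\delta$ for every $k$. We may take $p\in V$. Then $\Pi_{n+1}\supset p+sL$, where
$$L=\{\xi\in V:|\langle h^k,\xi\rangle|\le2\ \ \forall k\}.$$
Since $L$ is symmetric,
$$\gamma(p+sL)=\mathrm e^{-\|p\|^2/(2s^2)}\int_{sL}\cosh\frac{\langle p,\xi\rangle}{s^2}\,d\gamma(\xi)\ge\mathrm e^{-n/8}\gamma(sL).$$

Obtain an operator $N$ on $V$ from $\tau^{-2}P_VKK^*|_V$ by raising to $1$ all eigenvalues below $1$. Since $\sigma_i(P_VK)\le\sigma_i(K)$, (2.2) gives $\sqrt{\det N}\le2^{n/4}$. By (2.6), for $\xi\in V$,
$$|\langle h^k,\xi\rangle|\le\max\{\|\xi\|,\|K^*\xi\|/\tau\}\le\langle N\xi,\xi\rangle^{1/2}.$$
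Thus, if $\zeta$ is centered Gaussian with covariance $N^{-1}$, each $\langle h^k,\zeta\rangle$ has variance at most $1$. Lemma 2.1(iii) yields $\mathbb P(\zeta\in L)\ge0.95^n$.

As $N\ge I$, the standard Gaussian density on $V$ is at least $(\det N)^{-1/2}$ times the density of $\zeta$. Therefore
$$\gamma(\Pi_{n+1})\ge\big(0.95\,\mathrm e^{-1/8}2^{-1/4}\big)^n>0.7^n,$$
which contradicts (2.8). So $\min_k\langle h^k,v^k-p\rangle<\delta$ whenever $\|p\|\le R$, and the minimax theorem gives (2.7). $\square$

## 3. MAIN RESULTS

We work with problem (1.1) under the following conditions.

- **(A1)** $F:C\to\mathcal H_1$ and $G:Q\to\mathcal H_2$ are pseudomonotone and completely continuous.
- **(A2)** $T:C\to C$ and $U:Q\to Q$ are quasi-nonexpansive, and $I-T$ and $I-U$ are demiclosed at zero.
- **(A3)** $\Phi:C\to\mathcal H_1$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone.
- **(A4)** $\Omega\ne\emptyset$, and a number $R>0$ with $\|x^*\|\le R$ is given.

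As in [5], $\Omega$ is closed and convex, so $x^*$ exists and is unique. Let $(\rho_1,\nu_1)$ and $(\rho_2,\nu_2)$ be given by Lemma 2.2 for $(C,F,T)$ and $(Q,G,U)$. A *call in $\mathcal H_i$* is the computation of $(\rho_i,\nu_i)$ at one point.

**Algorithm 3.1.** *Initial Step:* Choose $n\ge1$, $\alpha>0$ and $\tau\in[e_{n/4}(A),\|A\|]$. Set $\delta=4R/\sqrt n$, $\Pi_1=\mathcal H_1$, $W=\{0\}\subset\mathcal H_2$, $J=\emptyset$ and $k=1$.

*Step 1.* Put $v^k=c_{\delta/2}(\Pi_k)$, $M=I+\tau^{-2}A^*P_WA$ and $\|d\|_M^2=\langle Md,d\rangle$. Set $x=v^k$ and $D=\mathcal H_1$.

*Step 2.* While $\|x-v^k\|_M\le2\delta$ and $\rho_1(x)>\alpha$, tested in this order, replace $D$ by $\{p\in D:\langle\nu_1(x),x-p\rangle\ge\alpha\}$, and replace $x$ by the $\|\cdot\|_M$-projection of $v^k$ onto $D$. If the loop ends with $\|x-v^k\|_M>2\delta$, put
$$h^k=\frac{M(v^k-x)}{2\|v^k-x\|_M}$$
and go to Step 6.

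*Step 3.* Compute $w=(I-P_W)A(x-v^k)$. If $\|w\|>4\tau\delta$, store $A^*w$, replace $W$ by $W+\mathbb Rw$, and return to Step 1 with the same $k$.

*Step 4.* If $\rho_2(Ax)>6\tau\delta$, put $h^k=\tau^{-1}A^*\nu_2(Ax)$ and go to Step 6.

*Step 5.* Add $k$ to $J$, and put $x^k=x$ and $u^k=P_Cx$. If $\Phi u^k=0$, stop and return $\bar x^n=x^k$. Otherwise put $h^k=\Phi u^k/\|\Phi u^k\|$.

*Step 6.* Define $\Pi_{k+1}$ by (2.5). If $k<n$, increase $k$ by one and go to Step 1.

*Step 7.* Compute a certificate $\lambda$ of radius $R$. Let $(\mu_k)_{k\in J}$ be the probability vector proportional to $(\lambda_k/\|\Phi u^k\|)_{k\in J}$, and put $\bar u=\sum_J\mu_ku^k$. Return $\bar x^n=x^k$ for an index $k\in J$ that minimizes $\|u^k-\bar u\|$.

**Remark 3.1.** (i) The stored vectors $A^*w$ determine $M$. So Step 2 does not use $A$, and its projections are finite-dimensional quadratic programs.

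(ii) Running the algorithm for $n=1,2,4,\dots$ produces a single sequence and at most doubles the $O(n)$ counts below.

(iii) If $G$ is $L$-Lipschitzian, its linesearch accepts a step of at least $\min\{1,1/(4L)\}$. With $u=P_Qa$, the usual residual $\|u-P_Q(u-Gu)\|$ is then at most $6\max\{1,4L\}\rho_2(a)$. For general $G$, our rate concerns $\rho_2$ itself.

**Theorem 3.1.** *Under (A1)–(A4), Algorithm 3.1 is well defined and*
$$\rho_1(\bar x^n)\le\alpha,\qquad\rho_2(A\bar x^n)\le\frac{24R\tau}{\sqrt n}.\tag{3.1}$$
*It uses at most $3n$ applications of $A$, $3n/2$ applications of $A^*$, $n$ calls in $\mathcal H_2$, $n$ evaluations of $\Phi$, and $3n/2+96R^2/\alpha^2$ calls in $\mathcal H_1$. If $n\to\infty$ and $\alpha=\alpha_n\to0$, then $\bar x^n\to x^*$.*

*Proof.* We proceed in four steps.

**Step 1.** We prove the counts.

The set $D$ always contains $S_1$. Each update in the inner loop moves $x$ by at least $\alpha$. Since $M\ge I$ and the sets $D$ are nested, each update increases $\|x-v^k\|_M^2$ by at least $\alpha^2$. Hence one run of the loop makes at most $1+4\delta^2/\alpha^2$ calls.

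When $W$ is enlarged, $M$ increases by $h\otimes h$, where $h=A^*w/(\tau\|w\|)$. With $d=x-v^k$ we have
$$\langle h,d\rangle=\|w\|/\tau>4\delta\ge2\|d\|_M,$$
so $\langle M^{-1}h,h\rangle>4$. The determinant of $M$ is defined because $M-I$ has finite rank, and it is multiplied by $1+\langle M^{-1}h,h\rangle>5$. After $m$ enlargements, (2.2) gives
$$5^m\le\det M\le\prod_{i=1}^m\big(1+\sigma_i(A)^2/\tau^2\big)\le2^m2^{n/2}.$$
Thus $m\le n/2$, and the algorithm makes at most $3n/2$ passes. Each pass uses $A$ at most twice and $A^*$ at most once. The counts follow.

**Step 2.** We show that every $h^k$ has the form (2.6) with $K=A^*$, and that
$$\langle h^k,v^k-x^*\rangle>\delta\qquad(k\notin J).\tag{3.2}$$

For $k\in J$, $h^k$ is a unit vector. Suppose that $h^k$ comes from the inner loop, and put $d=v^k-x$. Take $a^k=d/(2\|d\|_M)$ and $b^k=P_WAd/(2\tau\|d\|_M)$, both of norm at most $\frac12$. Since $x^*\in D$, the projection inequality gives $\langle h^k,v^k-x^*\rangle\ge\frac12\|d\|_M>\delta$.

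In the remaining case $h^k=\tau^{-1}A^*\nu_2(Ax)$, which has the required form. Here
$$\|A(x-v^k)\|^2=\|P_WA(x-v^k)\|^2+\|w\|^2\le20\tau^2\delta^2.$$
Therefore $\tau\langle h^k,v^k-x^*\rangle\ge\rho_2(Ax)-5\tau\delta>\tau\delta$. In particular, no $h^k$ vanishes.

**Step 3.** We prove (3.1) and
$$\sum_{k\in J}\mu_k\langle\Phi u^k,u^k-x^*\rangle\le(3\delta+6\alpha)\sum_{k\in J}\mu_k\|\Phi u^k\|.\tag{3.3}$$

If the algorithm stops because $\Phi u^k=0$, let $\mu$ be concentrated at that index. Then (3.3) is trivial. Otherwise, (2.7) with $p=x^*$ and (3.2) imply
$$\sum_{k\in J}\lambda_k>0,\qquad\sum_{k\in J}\lambda_k\big(\langle h^k,v^k-x^*\rangle-\delta\big)\le0.$$
So the output is defined. Since $\|u^k-v^k\|\le6\alpha+2\delta$, we obtain (3.3). Every $x^k$ with $k\in J$ satisfies the bounds (3.1) by construction.

**Step 4.** We prove strong convergence.

By Lemma 2.3, the points $x^k$ and $u^k$ with $k\in J$ are bounded uniformly in $n$. The right side of (3.3) therefore tends to zero.

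Choose one index $k\in J$ from each run. By (3.1) and Lemma 2.2(iii), every weak cluster point of the chosen $x^k$, and hence of the chosen $u^k$, lies in $\Omega$. It follows from (1.1) that
$$\liminf_{n\to\infty}\ \min_{k\in J}\langle\Phi x^*,u^k-x^*\rangle\ge0.$$
Strong monotonicity and (3.3) now give $\Delta_n^2:=\sum_J\mu_k\|u^k-x^*\|^2\to0$. Finally, $\|\bar u-x^*\|\le\Delta_n$ and
$$\min_{k\in J}\|u^k-\bar u\|^2\le\sum_{k\in J}\mu_k\|u^k-\bar u\|^2\le\Delta_n^2.$$
Hence $\|\bar x^n-x^*\|\le2\Delta_n+6\alpha_n\to0$. $\square$

Now let $F=G=0$ and $T=U=I$, so that $\Omega=\{x\in C:Ax\in Q\}$. The second algorithm gains a further factor $\sqrt n$ and has no inner loop. It works in $\mathcal H_1\times\mathcal H_2$ with the skew operator
$$B(x,w)=(A^*w,-Ax).$$

**Algorithm 3.2.** *Initial Step:* Choose $n\ge1$, $\beta\in[0,1/(2\kappa)]$ and $\tau\in[e_{n/8}(A),\|A\|]$. Set $\delta=4\sqrt2R/\sqrt n$, $\Pi_1=\mathcal H_1\times\mathcal H_2$ and $k=1$.

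*Step 1.* Put $v^k=(\xi^k,\omega^k)=c_{\delta/2}(\Pi_k)$ and compute
$$x^k=P_C\big(\xi^k-\tau^{-1}A^*\omega^k-\beta\Phi P_C\xi^k\big),$$
$$y^k=P_Q(A\xi^k+\tau\omega^k),\qquad w^k=\omega^k+\tau^{-1}(A\xi^k-y^k).$$

*Step 2.* Put $z^k=(x^k,w^k)$, $d^k=v^k-z^k$, $r_k=\|d^k\|$ and
$$g^k=d^k-\tau^{-1}Bd^k-\beta(\Phi P_C\xi^k-\Phi x^k,\,0).$$
If $r_k=0$, stop and return $(\bar x^n,\bar y^n)=(x^k,y^k)$.

*Step 3.* Define $\Pi_{k+1}$ by (2.5) with $h^k=g^k/(3r_k)$. If $k<n$, increase $k$ by one and go to Step 1.

*Step 4.* Compute a certificate $\lambda$ of radius $\sqrt2R$. Let $\mu$ be the probability vector proportional to $(\lambda_k/r_k)_k$, and return $(\bar x^n,\bar y^n)=\sum_k\mu_k(x^k,y^k)$.

An iteration uses at most three projections, and it uses each of $A$, $A^*$ and $\Phi$ at most twice.

**Theorem 3.2.** *Let $F=G=0$ and $T=U=I$, and assume (A3) and (A4). Then Algorithm 3.2 returns $\bar x^n\in C$ and $\bar y^n\in Q$ with*
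$$\|A\bar x^n-\bar y^n\|\le\tau\Big(\frac{144R}{n}+\frac{\beta\|\Phi x^*\|^2}{4\eta R}\Big).\tag{3.4}$$
*In particular, $\beta=0$ and $\tau=e_{n/8}(A)$ give*
$$\operatorname{dist}(A\bar x^n,Q)\le\frac{144R\,e_{n/8}(A)}{n}.$$
*If $\beta=\beta_n\to0$ and $n\beta_n\to\infty$, however slowly, then $\bar x^n\to x^*$.*

*Proof.* We proceed in three steps.

**Step 1.** We show that
$$\sum_k\mu_k\langle g^k,z^k-q\rangle\le\frac{144R^2}n\qquad\text{whenever }\|q\|\le\sqrt2R.\tag{3.5}$$

If $r_k=0$, then $g^k=0$, and we let $\mu$ be concentrated at $k$. So assume that all $r_k>0$.

Since $x^k\in C$, the last term of $g^k$ has norm at most $\beta\kappa r_k\le r_k/2$. As $B$ is skew, $\langle g^k,d^k\rangle\ge r_k^2/2$. Moreover, $h^k$ has the form (2.6) with $K=B$, $\|a^k\|\le\frac12$ and $\|b^k\|=\frac13$.

Approximating both blocks of $B$ gives $\sigma_{2i}(B)\le\sigma_{2i-1}(B)\le\sigma_i(A)$. Hence $\tau\ge e_{n/4}(B)$ by (2.2), and Lemma 2.3 yields
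$$\sum_k\frac{\lambda_k}{3r_k}\Big(\langle g^k,z^k-q\rangle+\frac{r_k^2}2\Big)\le\delta.$$
Consequently,
$$\sum_k\frac{\lambda_k}{r_k}\langle g^k,z^k-q\rangle\le\sum_k\frac{\lambda_k}{r_k}\Big(3\delta r_k-\frac{r_k^2}2\Big)\le\frac{9\delta^2}2\sum_k\frac{\lambda_k}{r_k},$$
which is (3.5).

**Step 2.** We prove (3.4).

The vector $m^k=\xi^k-x^k-\tau^{-1}A^*\omega^k-\beta\Phi P_C\xi^k$ is normal to $C$ at $x^k$, and $w^k$ is normal to $Q$ at $y^k$. By the definitions,
$$g^k=\big(m^k+\tau^{-1}A^*w^k+\beta\Phi x^k,\ \ \tau^{-1}(y^k-Ax^k)\big).$$
For $q=(x^*,w)$ this gives
$$\langle g^k,z^k-q\rangle=\langle m^k,x^k-x^*\rangle+\tau^{-1}\langle w^k,y^k-Ax^*\rangle+\beta\langle\Phi x^k,x^k-x^*\rangle+\tau^{-1}\langle w,Ax^k-y^k\rangle.$$
The first two terms are nonnegative. Insert this identity in (3.5), use strong monotonicity and convexity, and maximize over $\|w\|\le R$. The result is
$$\beta\big(\eta\|\bar x^n-x^*\|^2+\langle\Phi x^*,\bar x^n-x^*\rangle\big)+\frac R\tau\|A\bar x^n-\bar y^n\|\le\frac{144R^2}n.\tag{3.6}$$
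The expression multiplied by $\beta$ is at least $-\|\Phi x^*\|^2/(4\eta)$. This proves (3.4).

**Step 3.** We prove strong convergence.

By (3.6),
$$\eta\|\bar x^n-x^*\|^2+\langle\Phi x^*,\bar x^n-x^*\rangle\le\frac{144R^2}{n\beta_n}\to0.$$
So $\{\bar x^n\}$ is bounded, and its weak cluster points lie in $\Omega$ by (3.4). Hence $\liminf_n\langle\Phi x^*,\bar x^n-x^*\rangle\ge0$, and $\bar x^n\to x^*$. $\square$

**Remark 3.2.** For $\beta=0$, the entropy number need not be known. Try the values $\tau=2^{-i}\|A\|$ with $0\le i\le n$. The computable test $\|A\bar x^n-\bar y^n\|\le144R\tau/n$ succeeds whenever $\tau\ge e_{n/8}(A)$, and $e_{n/8}(A)>2^{-n}\|A\|$. Bisection on $i$ therefore finds a successful $\tau\le2e_{n/8}(A)$ in $O(\log(n+1))$ runs.

The same argument replaces $\|A\|$ by an entropy number in the usual gap estimate for the saddle point problems of [8].

**Corollary 3.1.** *Let $\varphi$ and $\psi$ be proper lower semicontinuous convex functions on $\mathcal H_1$ and $\mathcal H_2$, and put $\mathcal L(x,w)=\varphi(x)+\langle Ax,w\rangle-\psi(w)$. Run Algorithm 3.2 with any $R>0$, with $\beta=0$ and $\tau=e_{n/8}(A)$, and with*
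$$x^k=\operatorname{prox}_{\varphi/\tau}(\xi^k-\tau^{-1}A^*\omega^k),\qquad w^k=\operatorname{prox}_{\psi/\tau}(\omega^k+\tau^{-1}A\xi^k).$$
*Then $(\bar x,\bar w)=\sum_k\mu_kz^k$ satisfies*
$$\mathcal L(\bar x,w)-\mathcal L(x,\bar w)\le\frac{144R^2e_{n/8}(A)}n$$
*for all $x\in\operatorname{dom}\varphi$ and $w\in\operatorname{dom}\psi$ of norm at most $R$.*

*Proof.* The proof of (3.5) is unchanged. Now $\tau g^k\in(\partial\varphi(x^k)+A^*w^k)\times(\partial\psi(w^k)-Ax^k)$. Hence $\tau\langle g^k,z^k-(x,w)\rangle\ge\mathcal L(x^k,w)-\mathcal L(x,w^k)$. Average with the weights $\mu_k$ and use convexity. $\square$

We turn to optimality. The methods in the next theorem are arbitrary deterministic procedures. They know $A$ and $C$ completely, and they may query any points of $\mathcal H_2$.

**Theorem 3.3.** *Fix $A\ne0$, $R>0$ and $n\ge1$.*

(a) *Suppose that $\dim\mathcal H_2=\infty$. There is a closed convex set $C\subset\{x:\|x\|\le R\}$ with the following property. For every method that evaluates $P_Q$ at most $n$ times and returns $x\in C$, there is a polytope $Q$ meeting $A(C)$ such that*
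$$\operatorname{dist}(Ax,Q)\ge\frac{R\,e_{12n}(A)}{2500\,n}.$$

(b) *Let $C=\mathcal H_1$, $Q=\mathcal H_2$, $F=G=0$ and $T=\Phi=I$. For every method that evaluates $U$ at most $n$ times and returns $x\in\mathcal H_1$, there is a mapping $U$ such that (A1)–(A4) hold and*
$$\rho_2(Ax)\ge\frac{R\,e_{2n}(A)}{72\sqrt n}.$$

*Proof.* We may assume that the method makes exactly $n$ queries $a_1,\dots,a_n$. We treat $a_{n+1}=Ax$ as one more query, and we construct the answers as the queries arrive. There are five steps.

**Step 1.** We choose a finite-dimensional part of $A$.

Put $t=12n$ in case (a) and $t=2n$ in case (b), and write $\sigma_i=\sigma_i(A)$. The geometric means $(\sigma_1\cdots\sigma_k)^{1/k}$ are nonincreasing in $k$. Hence some $k\le t$ satisfies $(2^{-t}\sigma_1\cdots\sigma_k)^{1/k}\ge e_t(A)/2>0$.

For each $i\le k$, choose an $i$-dimensional subspace on which $\|Ap\|\ge\frac12\sigma_i\|p\|$. Restrict $A$ to the sum of these subspaces, and let $X$ be spanned by the first $k$ right singular vectors of the restriction. Then $\sigma_i(A|_X)\ge\sigma_i/2$.

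Put $E=AX$ and $C_0=\{p\in X:\|p\|\le R\}$. The ball $C_0$ contains a cube of side $2R/\sqrt k$ aligned with the singular vectors. Its image is a rectangular box $Z_1\subset A(C_0)\subset E$ with
$$(2^{-t}\operatorname{vol}Z_1)^{1/k}\ge\frac{R\,e_t(A)}{2\sqrt t}.\tag{3.7}$$

**Step 2.** We prove (b).

A repeated query receives its earlier answer. For a new query $a$, take a longest edge of the current box, of length $\ell$. The coordinate of $a$ along this edge lies on one side of the midpoint. Keep only the quarter of the box at the opposite end, and let $Ua$ be the point obtained by moving $a$ a distance $\ell/4$ in that direction.

At the end, choose $z$ in the last box and put $Ua=z$ at all points that were not queried. Then $\mathrm{Fix}(U)=\{z\}$ and $U$ is quasi-nonexpansive. If $b_j-Ub_j\to0$, then $b_j$ eventually avoids the queried points, so $b_j\to z$. Thus $I-U$ is demiclosed at zero. Since $z\in A(C_0)$, we have $\Omega\neq\emptyset$ and $\|x^*\|\le R$.

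Every length $\ell$ that was used is at least $(4^{-n}\operatorname{vol}Z_1)^{1/k}$. As $\rho_2(Ax)=\ell/24$ for one of these lengths, (3.7) proves (b).

**Step 3.** We construct the answers in case (a), with $C=C_0$.

Before query $j$ we have a convex body $Z_j\subset E$ and points
$$p_i'=c_i+\delta_if_i',\qquad p_i=y_i+\delta_if_i\qquad(i<j).$$
Here $c_i,y_i\in E$ and $\delta_i>0$, and the vectors $f_i,f_i'$ are orthonormal and orthogonal to $E$. The points $p_i$ will belong to $Q$, while the $p_i'$ are auxiliary.

Let $c_j$ and $\Sigma_j$ be the mean and covariance of $Z_j$, and let $\mathcal E_j$ be the image of the unit ball of $E$ under $\Sigma_j^{1/2}$. Choose orthonormal $f_j,f_j'$ orthogonal to $E$, to $a_1,\dots,a_j$, and to all earlier $f_i,f_i'$.

For $\delta\ge0$, let $D(\delta)$ be the span of the differences of the points $p_1',p_1,\dots,p_{j-1}',p_{j-1},c_j+\delta f_j'$. The components in $E^\perp$ show that $\dim D(\delta)=2j-2$ and $D(\delta)\cap E=\{0\}$. Hence $\max_{\theta\in\mathcal E_j}\operatorname{dist}(\theta,D(\delta))$ is a continuous, positive and bounded function of $\delta\ge0$. So there is $\delta_j>0$ such that, with $D_j=D(\delta_j)$,
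$$\max_{\theta\in\mathcal E_j}\operatorname{dist}(\theta,D_j)=60\delta_j.\tag{3.8}$$
Let $\theta$ attain this maximum, and put
$$p_j'=c_j+\delta_jf_j',\qquad y_\pm=c_j\pm\theta/20,\qquad p_\pm=y_\pm+\delta_jf_j.$$
By Lemma 2.1(ii), no half-space separates $y_\pm$ from $Z_j$, so $y_\pm\in Z_j$.

Let $q_\pm$ be the projection of $a_j$ onto $\operatorname{conv}\{p_1,\dots,p_{j-1},p_\pm\}$. Let $\lambda_\pm$ be the weight of $p_\pm$ in $q_\pm$, and put $\nu_\pm=a_j-q_\pm$. Since $\langle\nu_\pm,f_j\rangle=-\lambda_\pm\delta_j$, the projection inequality gives
$$\langle\nu_\pm,y_\pm-q_\pm\rangle\le\lambda_\pm\delta_j^2.\tag{3.9}$$
We claim that, for at least one sign,
$$|\langle\nu_\pm,\theta\rangle|\ge20\lambda_\pm\delta_j^2.\tag{3.10}$$

Suppose not. Then $\lambda_\pm>0$. The point $q_-+\lambda_-\theta/10$ lies in $\operatorname{conv}\{p_1,\dots,p_{j-1},p_+\}$. Therefore
$$\langle\nu_+,q_--q_+\rangle\le\lambda_-|\langle\nu_+,\theta\rangle|/10<2\lambda_+\lambda_-\delta_j^2.$$
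Adding the symmetric inequality gives
$$\|q_+-q_-\|^2<4\lambda_+\lambda_-\delta_j^2\le(\lambda_++\lambda_-)^2\delta_j^2.$$
On the other hand, $q_\pm-p_j'\in\lambda_\pm(p_\pm-p_j')+D_j$. Thus
$$q_+-q_-\in(\lambda_++\lambda_-)\theta/20+(\lambda_+-\lambda_-)\delta_j(f_j-f_j')+D_j.$$
By (3.8), $\|q_+-q_-\|\ge(3-\sqrt2)(\lambda_++\lambda_-)\delta_j$. This is a contradiction, and the claim follows.

Choose a sign for which (3.10) holds, and write $y_j,p_j,q_j,\nu_j$ for the corresponding objects. Answer the query with $q_j$, and put
$$H_j=\{y:\langle\nu_j,y-q_j\rangle\le0\},\qquad Z_{j+1}=Z_j\cap H_j.$$
By (3.9) and (3.10), $H_j$ contains one of the two points $y_j\pm\theta/20$. Both lie in $c_j+\mathcal E_j/10$. Since $1/\mathrm e-1/10>1/4$, Lemma 2.1(ii) gives
$$\operatorname{vol}Z_{j+1}\ge\tfrac14\operatorname{vol}Z_j.\tag{3.11}$$

**Step 4.** We bound $\delta_j$ from below.

By (3.11), the mean of $\langle\xi,\,\cdot-c_i\rangle^2$ over $Z_{i+1}$ is at most four times its mean over $Z_i$, for every $\xi\in E$. Hence $c_{i+1}-c_i\in2\mathcal E_i$ and $\mathcal E_{i+1}\subset2\mathcal E_i$. Since $D_i\subset D_{i+1}$, (3.8) also gives $\delta_{i+1}\le2\delta_i$.

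Consider the $2j-2$ successive differences of $p_1',p_1,p_2',\dots,p_j'$. They form a basis of $D_j$. Let $\mathcal V$ be the volume of the parallelepiped that they span. It is the product of the distances of each point from the affine hull of the preceding points.

By (3.8), this distance is at most $(3+\sqrt2)\delta_i\le5\delta_i$ for $p_i$. For $p_{i+1}'$ it is at most
$$\operatorname{dist}(p_{i+1}'-p_i',D_i)\le120\delta_i+\delta_{i+1}+\delta_i\le123\delta_i.$$
Therefore $\mathcal V\le2^{10(j-1)}\prod_{i<j}\delta_i^2$.

Let $\mathcal V'$ be the corresponding volume after the differences are projected onto $E^\perp$. Their coordinates along $f_1',f_1,\dots,f_{j-1}',f_{j-1}$ form a triangular matrix, so $\mathcal V'\ge\prod_{i<j}\delta_i^2$.

Let $\mathcal J$ be the factor by which the projection onto $D_j^\perp$ multiplies $k$-dimensional volumes in $E$. Compute in two ways the volume spanned by the differences together with an orthonormal basis of $E$. This gives $\mathcal J\mathcal V=\mathcal V'$, and so $\mathcal J\ge2^{-10(j-1)}$.

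By (3.8), the operator $P_{D_j^\perp}\Sigma_j^{1/2}$ on $E$ has norm $60\delta_j$. Using (2.3) and (3.11), we obtain
$$(60\delta_j)^k\ge\mathcal J\sqrt{\det\Sigma_j}\ge(2\pi\mathrm e)^{-k/2}\,2^{-12(j-1)}\operatorname{vol}Z_1.$$
Together with (3.7), this yields
$$\delta_j\ge\delta_*:=\frac{R\,e_{12n}(A)}{500\sqrt{12n}}\qquad(1\le j\le n+1).$$

**Step 5.** We complete the proof of (a).

Choose $z\in Z_{n+2}$ and put $Q=\operatorname{conv}\{p_1,\dots,p_{n+1},z\}$. Then $z\in Q\cap A(C)$.

Fix $j$. For $i\le j$ we have $p_i\in H_j$ by the projection inequality. For $i>j$ we have $y_i\in Z_i\subset H_j$ and $f_i\perp\nu_j$, so again $p_i\in H_j$. Also $z\in H_j$. Thus $q_j\in Q\subset H_j$, which means that $q_j=P_Qa_j$. So all the answers are correct for this single polytope.

Finally, $Ax\in E$ and $q_{n+1}=\sum_i\mu_ip_i$ for a probability vector $\mu$. Hence
$$\operatorname{dist}(Ax,Q)=\|Ax-q_{n+1}\|\ge\Big(\sum_i\mu_i^2\delta_i^2\Big)^{1/2}\ge\frac{\delta_*}{\sqrt{n+1}}\ge\frac{R\,e_{12n}(A)}{2500\,n}.\qquad\square$$

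The three theorems together determine the complexity for each operator.

**Corollary 3.2.** *Let $A\ne0$, $\dim\mathcal H_2=\infty$ and $R,\varepsilon>0$. Put*
$$N_1=\min\{m\ge1:R\,e_m(A)\le\varepsilon m\},\qquad N_2=\min\{m\ge1:R\,e_m(A)\le\varepsilon\sqrt m\}.$$
*The following statements hold for deterministic methods that make at least one query.*

(i) *Consider all SFPs with operator $A$ that have a solution of norm at most $R$. To find $x\in C$ with $\operatorname{dist}(Ax,Q)\le\varepsilon$, it suffices to make $144N_1$ iterations of Algorithm 3.2. In the worst case, $N_1/2500$ projections onto $Q$ are necessary.*

(ii) *Consider all problems (1.1) with operator $A$ that satisfy (A1)–(A4). To find $x$ with $\rho_1(x)\le\varepsilon$ and $\rho_2(Ax)\le\varepsilon$, it suffices to make $576N_2$ calls in $\mathcal H_2$. In the worst case, $N_2/5184$ evaluations of $U$ are necessary.*

*Proof.* The numbers $e_t(A)$ are nonincreasing in $t$. For sufficiency, apply Theorem 3.2 with $n=144N_1$ and $\beta=0$, and Theorem 3.1 with $n=576N_2$ and $\alpha=\varepsilon$, each with the smallest admissible $\tau$. Conversely, if $2500n<N_1$, or if $5184n<N_2$, the corresponding bound in Theorem 3.3 exceeds $\varepsilon$. $\square$

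For fixed $A$ and $R$, the orders as $\varepsilon\to0$ are as follows.

| Operator $A$ | $N_1$ | $N_2$ |
|---|---|---|
| not compact | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| $\sigma_k\asymp k^{-p}$ | $\varepsilon^{-1/(p+1)}$ | $\varepsilon^{-2/(2p+1)}$ |
| $\sigma_k\asymp q^k$, $0<q<1$ | $\log^2(1/\varepsilon)$ | $\log^2(1/\varepsilon)$ |
| rank $d$ | $d\log(1/\varepsilon)$ | $d\log(1/\varepsilon)$ |
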